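# Capacity Region for Identification via Classical-Quantum Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification (ID) via multiple access channels (MACs) with $K$ independent senders, finite classical input alphabets and a finite-dimensional quantum output. The channel may have arbitrary memory, and the tests for different messages may be incompatible measurements. For all error probabilities with $\mu+\lambda<1$ we determine the ID capacity region by an information-spectrum formula. It equals the transmission region with erasure probability $\mu$ and undetected error probability $\lambda$ per sender, and a single measurement attains it. For memoryless channels it is the single-letter transmission region when $\mu+K\lambda<1$, and an example shows that this threshold is sharp. For $\mu=0$ and any fixed rational $0<\lambda<1$, exact membership in the region is undecidable for classical memoryless MACs when $K$ is part of the input. For memoryless MACs with quantum inputs and vanishing errors, encoders that mix states of subexponential circuit size achieve exactly the classical transmission region. The main tool is a dimension-free quantum partial resolvability theorem.

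## I. Introduction

In identification, the receiver only has to decide whether one message of its own choice was sent. Ahlswede and Dueck [1] found that the number of messages can then grow doubly exponentially. Han and Verdú [2] derived converse theorems from channel resolvability. Their method approximates the whole output distribution, and it is tight for channels with the strong converse property.

Steinberg [3] proposed to approximate only a part of the output, and applied this idea to general channels and MACs. Hayashi [4] found a gap in the key lemma. Oohama [5] then introduced a resolvability problem for two-sender MACs and derived an outer bound in terms of spectral sup-information rates. It determines the ID region when it coincides with the transmission region. For one sender and a classical output, Watanabe [6] repaired the gap by a minimax argument. He bounded the ID capacity by the transmission capacity at error $\mu+\lambda$, and obtained equality for $\lambda=0$.

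With a quantum output, a further question arises. The receiver knows which message it is testing before it measures, so it may use incompatible measurements for different messages. Does this increase the rates? Löber [7] studied *simultaneous* codes, in which one measurement serves all messages. Ahlswede and Winter [8] showed that dropping this restriction gains nothing for a memoryless classical-quantum (cq) channel with one sender. Boche and Diadamo [9] treated simultaneous codes for two-sender memoryless cq-MACs with vanishing errors. General cq resolvability theorems such as [10] approximate the whole output, as in [2]. To our knowledge, the unrestricted problem has remained open both for memoryless cq-MACs and for general cq channels with one sender, even with vanishing errors.

In this paper we solve it for general cq-MACs with finite input alphabets, any fixed number of senders and all $\mu+\lambda<1$ (Theorem 1). Incompatible measurements give no advantage, and the ID region is a transmission region. We then derive the strong converse threshold for memoryless channels (Theorem 2), a circuit lower bound for identification with quantum inputs (Theorem 3), and an undecidability result beyond the threshold (Theorem 4).

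Two obstacles have to be removed. First, a quantum output has no sample space on which to truncate. Cutting it with a projection leaves cross terms, and the gentle measurement lemma does not make them small when a constant part of the mass is cut. We construct a quantum partial response by an iteration that makes these terms negligible. Second, the converse produces a separate test for each sender. These tests need not commute, and each may fail with constant probability. We combine them into one measurement while preserving every sender's error probability. Earlier ideas used in these steps are credited where they appear.

## II. Identification via Classical-Quantum Multiple Access Channels

Logarithms have base 2, $[M]=\{1,\dots,M\}$, and $[\cdot]^+$ is the componentwise positive part. Hilbert spaces are finite-dimensional, and inverses are taken on supports. A *test* is an operator $0\le T\le I$. We write $\langle a,c\rangle=\operatorname{Tr}a^\dagger c$ and $\|a\|^2=\langle a,a\rangle$. The trace norm is $\|\cdot\|_1$. Rate tuples are nonnegative. Throughout, $\mu,\lambda\ge0$ and $\mu+\lambda<1$.

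Fix $K\ge1$. A general cq-MAC $\mathbf W$ is a sequence of maps that assign a state $W^n_{\mathbf x}$ to each $\mathbf x\in\mathcal X_{1,n}\times\dots\times\mathcal X_{K,n}$, where $2\le|\mathcal X_{k,n}|<\infty$. Put

$$b_k=\limsup_{n\to\infty}\frac1n\log\log|\mathcal X_{k,n}|.$$

We say that $\mathbf W$ has *small inputs* if $\mathbf b=\mathbf 0$. This holds in the usual case $\mathcal X_{k,n}=\mathcal X_k^n$ with $\mathcal X_k$ finite. Classical channels are those with commuting outputs. For independent inputs with distributions $\mathbf P=(P_1,\dots,P_K)$, the mean output $W^n_{\mathbf P}$ is the *response* of $\mathbf P$.

**Definition 1.** An ID code consists of distributions $P_{k,i}$ on $\mathcal X_{k,n}$ for $i\in[N_k]$, and a test $D_{\mathbf i}$ for each $\mathbf i=(i_1,\dots,i_K)$. Let $Q_{\mathbf i}$ be the response of $\mathbf P_{\mathbf i}=(P_{k,i_k})_k$, and set

$$\mu_{\mathbf i}=1-\operatorname{Tr}D_{\mathbf i}Q_{\mathbf i},\qquad \lambda_{\mathbf i}=\max_{\mathbf i'\ne\mathbf i}\operatorname{Tr}D_{\mathbf i}Q_{\mathbf i'},$$

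where an empty maximum is zero. The maxima over $\mathbf i$ are $\mu_n,\lambda_n$, and the averages are $\bar\mu_n,\bar\lambda_n$. The rates are $r_{k,n}=\frac1n\log\log(2N_k)$, so that a single message has rate zero. The code is *simultaneous* if all $D_{\mathbf i}$ are partial sums of one positive operator-valued measure.

The region $\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)$ consists of the tuples $\mathbf R$ for which some sequence of codes has

$$\limsup\mu_n\le\mu,\qquad\limsup\lambda_n\le\lambda,\qquad\liminf r_{k,n}\ge R_k\quad(k\in[K]).$$

Allowing only simultaneous codes gives $\mathcal C_{\rm sim}(\mu,\lambda|\mathbf W)$.

**Definition 2.** In a transmission (TR) code, the senders have independent uniform messages $m_k\in[M_k]$ and may randomize privately. The rates are $\frac1n\log M_k$. A measurement returns either an erasure $\perp$ or a tuple $\hat{\mathbf m}$. The region $\mathcal C_{\rm TR}(\mu,\lambda|\mathbf W)$ is defined as above by the requirements

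$$\limsup\Pr\{\perp\}\le\mu,\qquad \limsup\Pr\{\text{no erasure},\ \hat m_k\ne m_k\}\le\lambda\quad(k\in[K]).$$

We call the latter probabilities the *individual errors*. The ordinary region $\mathcal C(\varepsilon|\mathbf W)$ allows no erasures and requires $\limsup\Pr\{\hat{\mathbf m}\ne\mathbf m\}\le\varepsilon$.

All these regions are closed, by a diagonal argument.

For a memoryless cq-MAC $W$ with finite input alphabets and output system $Z$, let $\mathcal C(W)$ be the set of $\mathbf R$ such that

$$\sum_{k\in S}R_k\le I(X_S;Z|X_{S^c}U)\quad\text{for all }S\subseteq[K],$$

for some finite random variable $U$ and inputs that are independent given $U$. This set is compact by Carathéodory's theorem. We use the following known results.

**Theorem A (Winter [13]).** For a memoryless cq-MAC, $\mathcal C(0|W)=\mathcal C(W)$.

Let $\overline{\Gamma_r^*}$ be the closure of the set of entropy vectors $(H(A_S))_{\emptyset\ne S\subseteq[r]}$ of finite random variables $A_1,\dots,A_r$. It is a convex cone.

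**Theorem B (Yashfe [15]).** No algorithm decides, given $r$ and an integer vector $h$, whether $h\in\overline{\Gamma_r^*}$.

Theorem B is needed only for Theorem 4 b).

## III. Main Results

### A. Definitions of Functions and their Properties

For operators $A,B\ge0$, set

$$e(A,B)=\min_{0\le T\le I}\{\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\}=\tfrac12\big(\operatorname{Tr}(A+B)-\|A-B\|_1\big).$$

This function is concave and nondecreasing in $B$.

**Definition 3.** For states $\rho=(\rho_x)$, a distribution $P$ and a test $D$, put $\rho_P=\sum_xP(x)\rho_x$ and

$$J(L|P,D,\rho)=\sum_xP(x)\,e\big(\sqrt D\rho_x\sqrt D,\ L\sqrt D\rho_P\sqrt D\big).$$

Given $\mathbf P$, let $\rho^{(k)}_x$ be the output of $W^n$ when sender $k$ uses $x$ and the other inputs are averaged according to $\mathbf P$. Set

$$J_{n,k}(R|\mathbf P,D)=J(2^{nR}|P_k,D,\rho^{(k)}).$$

The function $J$ is nondecreasing in $L$ and at most $L$. For a classical channel and a classical test,

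$$J_{n,k}(R|\mathbf P,D)=\mathbf E\big[D(Z)\min\{1,2^{nR-i(X_k;Z)}\}\big],$$

where $i$ is the information density of the block. Thus $J_{n,k}$ is a smoothed probability that $D$ accepts while sender $k$ delivers fewer than $nR$ bits.

**Definition 4.** The region $\mathcal R(\mu,\lambda|\mathbf W)$ consists of all $\mathbf R$ such that, for every $\gamma>0$, some sequence $(\mathbf P_n,D_n)$ satisfies

$$\liminf\operatorname{Tr}D_nW^n_{\mathbf P_n}\ge1-\mu,\qquad\limsup J_{n,k}(R_k-\gamma|\mathbf P_n,D_n)\le\lambda\quad(k\in[K]).$$

For $\sigma\ge0$, the set

$$\mathcal B(\sigma)=\{c:cc^\dagger\le\sigma\}=\{\sqrt\sigma u:uu^\dagger\le I\}$$

is compact and convex. Let $\pi_\sigma(a)$ be its nearest point to $a$ in the norm $\|\cdot\|$. Since $0\in\mathcal B(\sigma)$, both $\pi_\sigma(a)$ and $a-\pi_\sigma(a)$ have norm at most $\|a\|$.

**Property 1.**

a) For every operator $a$ and every $\sigma\ge0$, with $c=\pi_\sigma(a)$,

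$$e(aa^\dagger,\sigma)\le\|a\|^2-\|a-c\|^2=2\operatorname{Re}\langle a,c\rangle-\|c\|^2.$$

b) Let $A_x\ge0$, let $X_2,\dots,X_M$ be independent with distribution $P$, and put $V=\sum_{l=2}^MA_{X_l}$. There are tests $T_x$ such that

$$\sum_xP(x)T_x\le\frac IM,\qquad\sum_xP(x)\operatorname{Tr}A_x(I-T_x)\le\mathbf E\sum_xP(x)e(A_x,V).$$

The last expression is at most $\sum_xP(x)e(A_x,MA_P)$, where $A_P=\sum_xP(x)A_x$.

The proof is in Appendix A.

### B. Statement of Results

Our converse rests on a bound that holds at every block length and does not involve the output dimension.

**Proposition 1.** Fix an ID code, a sender $k$, a number $R\ge0$ and an integer $q\ge1$. Then

$$J_{n,k}(R|\mathbf P_{\mathbf i},D_{\mathbf i})\le\lambda_{\mathbf i}+\frac{10}{\sqrt q}$$

for all tuples $\mathbf i$ except a fraction of at most

$$\frac q{N_k}\,|\mathcal X_{k,n}|^{(4q)^q\lceil2^{nR}\rceil}.\tag{1}$$

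**Corollary 1.** Let a sequence of ID codes satisfy $\liminf r_{k,n}\ge R_k$ for all $k$. Put $\mathbf R'=[\mathbf R-\mathbf b]^+$ and fix $\gamma>0$. All but a vanishing fraction of the tuples satisfy

$$J_{n,k}(R'_k-\gamma|\mathbf P_{\mathbf i},D_{\mathbf i})\le\lambda_{\mathbf i}+o(1)\quad(k\in[K]),$$

where $o(1)$ is uniform in $\mathbf i$.

The matching direct result is the following.

**Proposition 2.** Let $\gamma>0$, and suppose that

$$\operatorname{Tr}D_nW^n_{\mathbf P_n}\ge1-\alpha_n,\qquad J_{n,k}(R_k-\gamma|\mathbf P_n,D_n)\le\beta_n\quad(k\in[K]).\tag{2}$$

Then the following codes exist, with asymptotic rates at least $R_k-2\gamma$:

a) TR codes with erasure probability at most $\alpha_n+o(1)$ and individual errors at most $\beta_n+o(1)$;

b) simultaneous ID codes with $\mu_n\le\alpha_n+o(1)$ and $\lambda_n\le\beta_n+o(1)$.

These statements lead to our main theorem.

**Theorem 1.** For every general cq-MAC with small inputs and all $\mu+\lambda<1$,

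$$\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)=\mathcal C_{\rm sim}(\mu,\lambda|\mathbf W)=\mathcal C_{\rm TR}(\mu,\lambda|\mathbf W)=\mathcal R(\mu,\lambda|\mathbf W).$$

**Corollary 2.** Under the same assumptions,

$$\mathcal C(\mu+\lambda|\mathbf W)\subseteq\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)\subseteq\mathcal C(\mu+K\lambda|\mathbf W).$$

In particular, the ID region is the ordinary transmission region at error $\mu+\lambda$ whenever $\lambda=0$ or $K=1$.

No strong converse property is assumed. In these cases the transmission formulas of Hayashi and Nagaoka [11] for one sender, and of Kubo and Nagaoka [12] for two, are therefore also ID formulas.

### C. Results for the Average Error Criterion

As in [5], we also consider errors averaged over the tested tuple.

**Proposition 3.** Let a sequence of ID codes for a general cq-MAC satisfy $\liminf r_{k,n}\ge R_k$ for all $k$. For every $\gamma>0$ there are ordinary TR codes with asymptotic rates at least $[R_k-b_k]^+-2\gamma$ and error probability at most

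$$\bar\mu_n+K\bar\lambda_n+o(1).$$

Consequently, Corollary 2 also holds under the average error criterion.

### D. Results for Memoryless Channels

**Theorem 2.**

a) Let $W$ be a memoryless cq-MAC with finite input alphabets, and let $\mathbf R\notin\mathcal C(W)$. Every sequence of ID codes with $\liminf r_{k,n}\ge R_k$ for all $k$ satisfies

$$\liminf_{n\to\infty}(\bar\mu_n+K\bar\lambda_n)\ge1.$$

Hence $\mathcal C_{\rm ID}(\mu,\lambda|W)=\mathcal C(W)$ whenever $\mu+K\lambda<1$.

b) For each $K\ge2$ there is a classical memoryless MAC for which this equality fails whenever $\mu+K\lambda\ge1$.

Next let $\mathcal N$ be a memoryless quantum MAC in which each sender inputs a fixed number of qubits per use. The senders share neither randomness nor entanglement. Encoders are now input states, and $\mathcal C(\varepsilon|\mathcal N)$ is the classical transmission region with unrestricted encoders.

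Sender $k$ has *complexity exponent at most* $c_k\ge0$ if each of its encoding states is a mixture of states that can be prepared from $|0\rangle$ qubits by at most $2^{n(c_k+o(1))}$ two-qubit unitary gates, followed by discarding qubits. The gate bound is uniform over the code. The mixing distribution and the decoder are unrestricted.

**Theorem 3.** If $\mathbf R$ is a $(\mu,\lambda)$-achievable ID rate tuple for $\mathcal N$ with complexity exponents at most $\mathbf c$, then

$$[\mathbf R-\mathbf c]^+\in\mathcal C(\mu+K\lambda|\mathcal N).$$

For $\mathbf c=\mathbf 0$ and $\mu=\lambda=0$, the set of achievable ID tuples is exactly $\mathcal C(0|\mathcal N)$.

Thus identification with vanishing errors beyond the classical transmission region requires exponentially large circuits. Winter [14] achieved ID rate 2 over a noiseless qubit, whose transmission capacity is 1. Every state of $n$ qubits is a mixture of pure states of circuit size $2^{n+o(n)}$. So the bound is attained there with $c_1=1$. This example also shows that some restriction on the input size is necessary in Theorem 1.

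Finally, we show what the ID region can contain beyond the threshold of Theorem 2. An *interference network* is a classical finite memoryless channel with two senders $X,Y$ and $2p$ receivers $Z_1,\dots,Z_{2p}$. The first $p$ receivers want the first message, and the others want the second. Its capacity region $\mathcal C_{\rm IC}$ is the closure of the set of nonnegative pairs satisfying

$$lR_1\le\min_{j\le p}I(X^l;Z_j^l),\qquad lR_2\le\min_{j>p}I(Y^l;Z_j^l)\tag{3}$$

for some $l$ and independent $X^l,Y^l$. For $p=1$ this is Ahlswede's formula for the interference channel [24]. Its proof, by Fano's inequality and random coding with interference treated as noise, applies to every $p$.

**Theorem 4.** Fix a rational $\lambda\in(0,1)$.

a) From an interference network one can construct a classical memoryless MAC $W$ and an integer $B$ such that, for $R_1,R_2\ge0$,

$$(R_1,R_2)\in\mathcal C_{\rm IC}\iff(B+R_1,B+R_2,0,1,\dots,1)\in\mathcal C_{\rm ID}(0,\lambda|W).$$

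For $p=1$ and $\lambda=1/2$, five senders suffice.

b) No algorithm decides whether a given integer tuple lies in $\mathcal C_{\rm ID}(0,\lambda|W)$ for a given deterministic classical memoryless MAC $W$. Here the number of senders is part of the input.

## IV. Proof of Results

We first state the lemmas behind the converse and direct parts. Their proofs are in the appendix.

### A. Quantum Partial Resolvability Problem

We seek a small set of operators with the following property. Every response approximately dominates one of them, and that operator accounts for all of the response that carries little information. Both statements must hold for every test.

**Lemma 1.** Let $(\rho_x)_{x\in\mathcal X}$ be a finite family of states, and let $L,q\ge1$ be integers. There is a set $\mathcal F$ of positive semidefinite operators with

$$|\mathcal F|\le q\,|\mathcal X|^{(4q)^qL}$$

such that, for every distribution $P$, some $\tau\in\mathcal F$ satisfies

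$$J(L|P,D,\rho)-\frac5{\sqrt q}\le\operatorname{Tr}D\tau\le\operatorname{Tr}D\rho_P+\frac5{\sqrt q}\quad\text{for all tests }D.\tag{4}$$

The operator $\tau$ replaces the partial response of [3]. The truncation there depends on $P$, which is what obstructs the counting argument [4], [6]. Our truncation also depends on $P$, but it is described by a short list of input symbols and can be counted.

### B. Joint Decoding Problem

The next lemma combines the tests of the different senders. The outcome $o_k=0$ means that the decoder gives no estimate for sender $k$. Every event involving $o_k$ is understood to exclude erasure.

**Lemma 2.** Assume (2) and $R_k>2\gamma$ for all $k$. Put $M_k'=\lceil2^{n(R_k-2\gamma)}\rceil$ and $M_k=nM_k'$. There are codebooks of sizes $M_k$ and a measurement with outcomes $\perp$ or $\mathbf o\in\prod_k\{0,\dots,M_k\}$ such that, for uniform messages and every $k$,

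$$\Pr\{\perp\}\le\alpha_n+o(1),\quad\Pr\{o_k=0\}\le\beta_n+o(1),\quad\Pr\{o_k\notin\{0,m_k\}\}=o(1).$$

We also need the strong converse for transmission. Ahlswede and Cai [23] proved it for two senders. Appendix D gives a proof for every $K$ by Dueck's wringing method [22].

**Lemma 3.** Let $W$ be a memoryless cq-MAC with finite input alphabets, and let $\mathbf R\notin\mathcal C(W)$. For every sequence of ordinary TR codes with asymptotic rates at least $\mathbf R$, the error probability tends to one.

### C. Proofs of Propositions and Corollaries

*Proof of Proposition 1.* Fix the messages of all senders except $k$. This fixes $\rho^{(k)}$. Apply Lemma 1 to this family with $L=\lceil2^{nR}\rceil$, and assign to each $i_k$ an operator $\tau$ that satisfies (4) for $P_{k,i_k}$.

At most $|\mathcal F|$ messages share their operator with no other message. For any remaining $i_k$, choose $i_k'\ne i_k$ with the same $\tau$, and let $\mathbf i'$ be $\mathbf i$ with this entry substituted. Use the left inequality of (4) for $i_k$ and the right inequality for $i_k'$, both with the test $D_{\mathbf i}$:

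$$J_{n,k}(R|\mathbf P_{\mathbf i},D_{\mathbf i})\le\operatorname{Tr}D_{\mathbf i}\tau+\frac5{\sqrt q}\le\operatorname{Tr}D_{\mathbf i}Q_{\mathbf i'}+\frac{10}{\sqrt q}\le\lambda_{\mathbf i}+\frac{10}{\sqrt q}.\qquad∎$$

*Proof of Corollary 1.* If $R_k'<\gamma$, use $J\le L$. Otherwise $R_k'=R_k-b_k\ge\gamma$, and we apply Proposition 1 with $R=R_k'-\gamma$ and $q=\lceil\sqrt n\rceil$. Since $(4q)^q=2^{o(n)}$, the logarithm of (1) is at most

$$2^{n(R_k-\gamma+o(1))}-2^{n(R_k-o(1))}+1,$$

which tends to $-\infty$. Take the union over $k$. ∎

*Proof of Proposition 2.* A sender with $R_k\le2\gamma$ is given one message and uses its distribution from $\mathbf P_n$. Averaging over its input leaves (2) unchanged for the others. If no sender remains, the assertion is trivial. We may therefore apply Lemma 2. Replacing $o_k=0$ by any message proves a).

For b), we use the tag construction of [26]. Order the senders so that $M_1\le\dots\le M_K$, and identify $[M_k]$ with $[M_k']\times[n]$. Put $N_k=\lfloor\exp(M_k'/n^3)\rfloor$, and choose independent uniformly random maps $f_{k,i}:[M_k']\to[n]$ for $i\in[N_k]$.

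To encode $i$, sender $k$ transmits $m_k=(s,f_{k,i}(s))$ with $s$ uniform. The receiver performs the measurement of Lemma 2. It accepts $\mathbf i$ if there is no erasure and each $o_k$ is either zero or on the graph of $f_{k,i_k}$. This code is simultaneous and has the required rates.

Define

$$h_0(\mathbf m)=\Pr\{\perp\text{ or some }o_k\notin\{0,m_k\}\mid\mathbf m\},\qquad h_k(\mathbf m)=\Pr\{o_k\ne m_k\mid\mathbf m\}.$$

For any of these functions $h$, let $\bar h(i_1,\dots,i_k)$ be its mean when the first $k$ senders encode $i_1,\dots,i_k$ and the others send uniform TR messages. Conditionally on the maps of the first $k-1$ senders, this is an average of $M_k'$ independent variables in $[0,1]$. Its conditional expectation is $\bar h(i_1,\dots,i_{k-1})$.

By Hoeffding's inequality, it exceeds this expectation by more than $1/n$ with probability at most $\exp(-2M_k'/n^2)$. The same bound holds for the event that two given maps of sender $k$ agree on more than a fraction $2/n$ of their domain. For sender $k$ there are at most $(K+1)N_k^K+N_k^2$ such events. For large $n$ we can thus choose the maps so that none occurs.

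Every $\bar h(\mathbf i)$ then exceeds the uniform mean of $h$ by at most $K/n$. Hence $\mu_{\mathbf i}\le\bar h_0(\mathbf i)\le\alpha_n+o(1)$. Suppose that $\mathbf i'$ is sent and $i_k'\ne i_k$. Acceptance of $\mathbf i$ requires either $o_k\ne m_k$ or $f_{k,i_k}(s)=f_{k,i_k'}(s)$. Its probability is at most $\bar h_k(\mathbf i')+2/n\le\beta_n+o(1)$. ∎

*Proof of Proposition 3.* Among the tuples covered by Corollary 1, choose one that minimizes $\mu_{\mathbf i}+K\lambda_{\mathbf i}$. This minimum is at most $\bar\mu_n+K\bar\lambda_n+o(1)$. Apply Proposition 2 a) to $(\mathbf P_{\mathbf i},D_{\mathbf i})$ with the tuple $\mathbf R'$. Replace erasures by arbitrary estimates and use the union bound. ∎

*Proof of Corollary 2.* The second inclusion follows from Proposition 3 and closedness. For the first, Theorem 1, proved below, reduces the claim to $\mathcal C(\mu+\lambda|\mathbf W)\subseteq\mathcal C_{\rm TR}(\mu,\lambda|\mathbf W)$.

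Take ordinary codes with errors $\varepsilon_n$ and $\limsup\varepsilon_n\le\mu+\lambda$. Restrict each message set to an independent random subset of size $\lceil M_k/n\rceil$. Keep the decoder, and raise a flag if some estimate lies outside its subset.

Let $u$ be the resulting error probability and $v$ the probability of an unflagged error. Then $\mathbf Eu=\varepsilon_n$. Given the true message, any other message belongs to the subset with probability at most $1/n$, so $\mathbf Ev\le1/n$. Some choice of subsets therefore has

$$u+\sqrt n\,v\le\varepsilon_n+n^{-1/2}.$$

For this choice, flags have probability at most $\varepsilon_n+o(1)$, and $v\to0$. On a flag, erase with probability $\mu/(\mu+\lambda)$ and otherwise guess. If $\mu+\lambda=0$, always erase on a flag. ∎

### D. Proofs of Theorems

*Proof of Theorem 1.* Clearly $\mathcal C_{\rm sim}\subseteq\mathcal C_{\rm ID}$. Choosing one tuple from Corollary 1 for each $n$ gives $\mathcal C_{\rm ID}\subseteq\mathcal R$. Proposition 2 and closedness give $\mathcal R\subseteq\mathcal C_{\rm sim}\cap\mathcal C_{\rm TR}$.

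It remains to prove $\mathcal C_{\rm TR}\subseteq\mathcal R$. Given a TR code, let $\mathbf P$ be its input distributions and $D$ the test for no erasure. Let $\Lambda_{k,m}$ be the test for the event $\hat m_k=m$, so that $\sum_m\Lambda_{k,m}=D$.

Write $P_k$ as the average of the encoding distributions of sender $k$. For the term of $J_{n,k}$ that comes from message $m$, use the test $D^{-1/2}\Lambda_{k,m}D^{-1/2}$ in the definition of $e$. This gives

$$J_{n,k}(R_k-\gamma|\mathbf P,D)\le\Pr\{\text{no erasure},\ \hat m_k\ne m_k\}+\frac{2^{n(R_k-\gamma)}}{M_k}.$$

The last term tends to zero. ∎

*Proof of Theorem 2.* For small $\gamma$, the tuple $([R_k-2\gamma]^+)_k$ lies outside the closed set $\mathcal C(W)$. Proposition 3 and Lemma 3 give the limit inequality. Theorem A and Corollary 2 give achievability of $\mathcal C(W)$.

For b), let every sender input a word of $K$ bits, and let sender 1 also input $s\in[K]$. The output is $s$ together with all words except the $s$th. Every tuple in $\mathcal C(W)$ has sum at most $K(K-1)+\log K<K^2$.

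Now send the words uncoded, and let sender 1 use one uniformly chosen $s$ for the entire block. The receiver erases independently with probability $\mu$. Each individual error is at most $(1-\mu)/K\le\lambda$. By Theorem 1, $(K,\dots,K)\in\mathcal C_{\rm ID}(\mu,\lambda|W)$. ∎

*Proof of Theorem 3.* A preparation with at most $G$ gates, where $G\ge n$, needs only $O(G)$ qubits. Replace each gate by one within operator distance $1/(nG)$ from a fixed net of size $(nG)^{O(1)}$. The prepared state changes by $O(1/n)$ in trace norm, and there are $2^{O(G\log G)}$ resulting circuits.

Use these circuits as the classical input alphabets of a cq-MAC. It has $b_k\le c_k$, and the given codes become ID codes for it with errors changed by $o(1)$. Proposition 3 and closedness prove the first assertion.

For achievability, let $\mathbf R\in\mathcal C(0|\mathcal N)$ and $\delta>0$. Take a TR code of length $l\ge1/\delta$, error at most $\delta$ and rates at least $R_k-\delta$. The map from its messages to its estimates is a classical MAC. By Fano's inequality, the capacity region of this MAC contains $([(1-\delta)\log M_k-1]^+)_k$.

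Apply Theorem 2 to $\lfloor n/l\rfloor$ uses of it. The resulting encoders mix products of a fixed finite set of states, and each product needs $O(n)$ gates. Let $\delta\to0$ so slowly that at most $n^2$ gates are used. ∎

*Proof of Theorem 4 a).* The proof has three steps.

*Step 1 (Construction).* Choose integers $d$ and $\ell=\lambda d$ with $p\le\ell\le d-p$, and an integer $B\ge1+\log\max(|\mathcal X|,|\mathcal Y|)$. The senders are as follows.

- Senders 1 and 2 input $(x,v)$ and $(y,v')$, where $v,v'\in\{0,1\}^B$.
- A *selector*, of rate zero, inputs a mode $s\in[d]$.
- For each $\ell$-element set $F\subset[d]$, a *guard*, of rate one, inputs a bit.

The output consists of $s$, the bits of the guards with $s\notin F$, and a symbol $O$ given by

$$O=\begin{cases}(Z_s,v),&s\le p,\\(Z_s,v'),&p<s\le2p,\\\text{a blank},&2p<s\le p+\ell,\\(x,v,y,v'),&s>p+\ell.\end{cases}$$

Call sender 1 *blocked* in a mode that omits $v$, and sender 2 blocked in a mode that omits $v'$. Each is blocked in exactly $\ell$ modes. For $p=1$ and $\lambda=1/2$, take $d=2$, which gives five senders.

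Suppose $(R_1,R_2)\in\mathcal C_{\rm IC}$. Use a code for the network on $x,y$, and send $v$, $v'$ and the guard bits uncoded. The selector keeps one uniformly chosen mode for the entire block. Each individual error is at most $\lambda+o(1)$. Theorem 1 gives the forward implication.

*Step 2 (The selector must use all modes).* For the reverse implication, Theorem 1 supplies TR codes in which each sender fails with probability at most $\lambda+o(1)$, with erasures counted as failures. We use the elementary fact that a uniform message in $[M]$ is decoded with probability at most $L/M$ if it affects the output only through a variable with $L$ values.

Fix $0<\eta<1/(dB)$. Call a mode *frequent* if it occurs at least $\eta n$ times in the selector's sequence $s^n$. At least one mode is frequent. The sequence $s^n$ is independent of all other senders' messages and inputs.

Conditionally on $s^n$, guard $F$ fails with probability $1-o(1)$ if $F$ contains a frequent mode. The fraction of such sets $F$ is $\lambda$ if one mode is frequent. It is at least

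$$\lambda+\frac{\ell(d-\ell)}{d(d-1)}$$

if several are. Averaging over the guards shows that exactly one mode is frequent with probability $1-o(1)$.

Let $\theta_j$ be the probability that $j$ is the only frequent mode. Each sum $\sum_{j\in F}\theta_j$ is at most $\lambda+o(1)$, and the average of these sums tends to $\lambda$. Hence each tends to $\lambda$. Comparing sets that differ in one element gives $\theta_j\to1/d$ for all $j$.

*Step 3 (Recovery of the network constraints).* If $j$ is the only frequent mode, at most $d\eta n$ positions use another mode. If sender 1 is blocked in $j$, its message affects the output through at most $n(B-1+d\eta B)$ bits. Its conditional error therefore tends to one. These modes use up its entire error allowance $\lambda$.

For each $j\le p$ we can thus fix a sequence $s^n$ in which only $j$ is frequent and for which the conditional error of sender 1 tends to zero. Let $Z_j^n$ be the output of network receiver $j$ for $(X^n,Y^n)$, coupled to agree with the MAC at the positions with mode $j$. Then $O^n$ is determined by $Z_j^n$, $v^n$ and at most $d\eta n$ further symbols. The guard bits are independent of these variables and of $m_1$. Fano's inequality gives

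$$n(B+R_1)-o(n)\le I(X^n;Z_j^n)+nB+d\eta n\log|\mathcal O|,$$

where $\mathcal O$ is the alphabet of $O$. The law of $(X^n,Y^n)$ depends on neither $s^n$ nor $\eta$. Letting $\eta\to0$ gives $\liminf\frac1nI(X^n;Z_j^n)\ge R_1$. The same argument applies to sender 2 and $p<j\le2p$. By (3), $(R_1,R_2)\in\mathcal C_{\rm IC}$. ∎

*Proof of Theorem 4 b).* We encode an entropy vector in a network, in the spirit of Chan and Grant [25]. It suffices to consider nonnegative integer vectors $h$. Put $a=1+\max_Sh(S)$ and $G=ra$.

The first sender inputs $u_1,\dots,u_r\in\{0,1\}^a$ and $w\in\{0,1\}^G$. The second inputs $y\in\{0,1\}^{2G}$. For each nonempty $S\subseteq[r]$ there are two receivers:

- one wants the first message and sees $u_S$ and the first $G-h(S)$ bits of $w$;
- one wants the second message and sees the first $G+h(S)$ bits of $y\oplus(u_S,0,\dots,0)$.

Their mutual informations in (3) are at most

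$$lG+H(U_S^l)-lh(S)\quad\text{and}\quad lG+lh(S)-H(U_S^l),$$

respectively. All these bounds are attained when the $w$ and $y$ inputs are uniform and independent of the rest. Thus $(G,G)\in\mathcal C_{\rm IC}$ exactly when $h$ is a limit of vectors $(H(U_S^l)/l)_S$.

Every such limit lies in the closed cone $\overline{\Gamma_r^*}$. Conversely, let the entropies of $A_1,\dots,A_r$ be within $\delta<1$ of $h$. Since $H(A_i)<a$, we can map $l$ independent copies of $A_i$ to a string $U_i^l$ of $la$ bits from which they are recovered with probability tending to one. Fano's inequality gives $H(U_S^l)/l\to H(A_S)$ for every $S$.

Hence $(G,G)\in\mathcal C_{\rm IC}$ if and only if $h\in\overline{\Gamma_r^*}$. The construction in a) is effective and preserves determinism. Theorem B completes the proof. ∎

## Appendix

We twice use the following form of Hölder's inequality, familiar from [19]. If $H$ is Hermitian and supported on the support of $\sigma\ge0$, then

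$$\|H\|_1^2\le\operatorname{Tr}\sigma\cdot\|\sigma^{-1/4}H\sigma^{-1/4}\|^2.\tag{5}$$

### A. Proof of Property 1

a) The right side is the maximum of the concave function $2\operatorname{Re}\langle a,c\rangle-\|c\|^2$ under the matrix-convex constraint $cc^\dagger\le\sigma$. If $\sigma>0$, the point $c=0$ is strictly feasible. By Lagrange duality, for some $Y\ge0$ this maximum equals

$$\max_c\{2\operatorname{Re}\langle a,c\rangle-\langle c,(I+Y)c\rangle\}+\operatorname{Tr}Y\sigma=\operatorname{Tr}aa^\dagger(I+Y)^{-1}+\operatorname{Tr}Y\sigma.$$

The test $T=I-(I+Y)^{-1}$ satisfies $T\le Y$, which proves the claim. Both sides are continuous in $\sigma$, as the parametrization $c=\sqrt\sigma u$ shows. This covers singular $\sigma$.

b) We first recall a bound for the square-root measurement [17], [18]. For $A,B\ge0$, put

$$t=\operatorname{Tr}(A+B),\qquad s=\operatorname{Tr}A(A+B)^{-1/2}B(A+B)^{-1/2}.$$

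By (5) with $\sigma=A+B$, we have $\|A-B\|_1\le\sqrt{t(t-4s)}\le t-2s$. Thus $s\le e(A,B)$.

Now define

$$T_x=\mathbf E\big[(A_x+V)^{-1/2}A_x(A_x+V)^{-1/2}\big].$$

The preceding bound gives $\operatorname{Tr}A_x(I-T_x)\le\mathbf E\,e(A_x,V)$.

Add an independent $X_1\sim P$ and put $V'=A_{X_1}+V$. The $M$ operators $V'^{-1/2}A_{X_l}V'^{-1/2}$ sum to at most $I$. Each has expectation $\sum_xP(x)T_x$, so this expectation is at most $I/M$. The last assertion follows from concavity and monotonicity of $e$. ∎

### B. Proof of Lemma 1

Put $\varepsilon=q^{-1/2}$ and $\psi_x=\sqrt{\rho_x}$. For families of operators write $\langle a,c\rangle_P=\sum_xP(x)\langle a_x,c_x\rangle$, with norm $\|\cdot\|_P$. Products of families are taken separately for each $x$. For $\sigma\ge0$, define

$$\phi_x^\sigma=\pi_\sigma(\psi_x),\qquad\zeta_x^\sigma=\psi_x-\phi_x^\sigma.$$

These operators have norm at most one and do not depend on $P$.

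*Step 1 (Construction of $\mathcal F$).* Put $L_t=(4q)^tL$ and $\mathcal G_0=\{0\}$. Let $\mathcal G_{t+1}$ consist of all operators

$$2\sigma+2\sum_{l=2}^{qL_t}\zeta^\sigma_{x_l}(\zeta^\sigma_{x_l})^\dagger,\qquad\sigma\in\mathcal G_t,\ x_l\in\mathcal X.$$

By induction, $|\mathcal G_t|\le|\mathcal X|^{L_t}$, and $\operatorname{Tr}\sigma\le L_t$ for $\sigma\in\mathcal G_t$. Let $\mathcal F$ consist of all operators

$$\frac1{qL_t}\sum_{l=1}^{qL_t}\phi^\sigma_{x_l}(\phi^\sigma_{x_l})^\dagger,\qquad0\le t<q,\ \sigma\in\mathcal G_t,\ x_l\in\mathcal X.\tag{6}$$

Then $|\mathcal F|\le q|\mathcal X|^{L_q}$, as required.

*Step 2 (Choice of the truncation).* Fix $P$. We find $t<q$, $\sigma\in\mathcal G_t$ and tests $T_x$ such that

$$\sum_xP(x)T_x\le\frac I{qL_t},\qquad\|(I-T)^{1/2}\zeta^\sigma\|_P^2\le\frac1q.\tag{7}$$

The argument is an energy iteration of the kind used for regularity lemmas [16].

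Start with $t=0$ and $\sigma=0$, so that $\|\zeta^\sigma\|_P^2=1$. Apply Property 1 b) to $A_x=\zeta_x^\sigma(\zeta_x^\sigma)^\dagger$ with $M=qL_t$. If its tests do not satisfy (7), some realization of $V$ has $\sum_xP(x)e(A_x,V)>1/q$. By Property 1 a), the family $\chi_x=\pi_V(\zeta_x^\sigma)$ then satisfies

$$\|\zeta^\sigma-\chi\|_P^2<\|\zeta^\sigma\|_P^2-\frac1q.$$

Put $\sigma'=2\sigma+2V\in\mathcal G_{t+1}$. Since $(a+c)(a+c)^\dagger\le2aa^\dagger+2cc^\dagger$, we have $\phi_x^\sigma+\chi_x\in\mathcal B(\sigma')$. By the nearest point property,

$$\|\zeta^{\sigma'}\|_P^2<\|\zeta^\sigma\|_P^2-\frac1q.$$

Repeat with $(t+1,\sigma')$. Such a decrease cannot occur $q$ times, so (7) holds at some $t<q$. Fix this $\sigma$ and drop the superscript.

*Step 3 (Estimation of the cross terms).* Suppose that $\chi_x\in\mathcal B(\omega)$ for all $x$, where $\operatorname{Tr}\omega\le L_t$, and that $\|\chi\|_P\le1$. By (7),

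$$\|T^{1/2}\chi\|_P^2\le\sum_xP(x)\operatorname{Tr}T_x\omega\le\frac1q.$$

Splitting $I=(I-T_x)+T_x$ and applying the Cauchy–Schwarz inequality gives

$$|\langle\zeta,\chi\rangle_P|\le\|(I-T)^{1/2}\zeta\|_P+\|T^{1/2}\chi\|_P\le2\varepsilon.\tag{8}$$

The hypotheses on $\chi$ are preserved when every $\chi_x$ is multiplied on the left by one contraction $C$, because $\omega$ can be replaced by $C\omega C^\dagger$. This is why one truncation serves all tests.

Put $\tau_0=\sum_xP(x)\phi_x\phi_x^\dagger$, and let $D$ be any test. By (8) applied to $D\phi$,

$$\operatorname{Tr}D\rho_P=\|\sqrt D(\phi+\zeta)\|_P^2\ge\operatorname{Tr}D\tau_0+2\operatorname{Re}\langle\zeta,D\phi\rangle_P\ge\operatorname{Tr}D\tau_0-4\varepsilon.\tag{9}$$

Next take $\omega=L\sqrt D\rho_P\sqrt D$ and $\chi_x=\pi_\omega(\sqrt D\psi_x)$. Property 1 a), followed by (8) applied to $\sqrt D\chi$, gives

$$\begin{aligned}J(L|P,D,\rho)&\le2\operatorname{Re}\langle\sqrt D\phi,\chi\rangle_P-\|\chi\|_P^2+2\operatorname{Re}\langle\zeta,\sqrt D\chi\rangle_P\\&\le\|\sqrt D\phi\|_P^2+4\varepsilon=\operatorname{Tr}D\tau_0+4\varepsilon.\end{aligned}\tag{10}$$

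*Step 4 (Sampling).* Draw the symbols in (6) independently from $P$, and call the result $\tau$. Its expectation is $\tau_0$. Since $\phi_x\phi_x^\dagger\le\sigma$,

$$\|\sigma^{-1/4}\phi_x\phi_x^\dagger\sigma^{-1/4}\|^2\le\operatorname{Tr}\phi_x\phi_x^\dagger\le1.$$

By (5) and independence,

$$\mathbf E\|\tau-\tau_0\|_1^2\le\frac{\operatorname{Tr}\sigma}{qL_t}\le\varepsilon^2.$$

Some $\tau\in\mathcal F$ therefore satisfies $\|\tau-\tau_0\|_1\le\varepsilon$. Together with (9) and (10), this proves (4). ∎

### C. Proof of Lemma 2

We omit the index $n$ from $\mathbf P_n$ and $D_n$. Put

$$L_k=\lfloor2^{n(R_k-\gamma)}\rfloor,\qquad\delta=\max_k\frac{nM_k}{L_k},\qquad\xi_{\mathbf x}=\sqrt D\sqrt{W^n_{\mathbf x}}.$$

Then $\delta\to0$. Apply Property 1 b) to $\sqrt D\rho_x^{(k)}\sqrt D$ with $M=L_k$. It gives tests $T_{k,x}$ with $\sum_xP_k(x)T_{k,x}\le I/L_k$ such that

$$g_k(\mathbf x)=\|(I-T_{k,x_k})^{1/2}\xi_{\mathbf x}\|^2$$

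has mean at most $\beta_n$ under $\mathbf P$.

*Step 1 (The measurement).* Draw all codewords $X_k(l)$ independently from the respective $P_k$. First apply the instrument with operators $\sqrt D$ and $\sqrt{I-D}$, and declare $\perp$ on the second outcome. Otherwise decode the senders in order.

We use sequential decoding [20], with each test adapted to the disturbance caused so far. This adaptation was suggested by the state repair technique of [21].

Let $A_{\mathbf o}$, for $\mathbf o=(o_1,\dots,o_{k-1})$, be the Kraus operators of the first $k-1$ decoding stages, with $A_\emptyset=I$. They depend only on the first $k-1$ codebooks and satisfy $\sum_{\mathbf o}A_{\mathbf o}^\dagger A_{\mathbf o}=I$. Let $\Pi_{\mathbf o,x}$ be the spectral projection of $A_{\mathbf o}T_{k,x}A_{\mathbf o}^\dagger$ for eigenvalues above $1/n$. Then

$$\bar\Pi_{\mathbf o}:=\sum_xP_k(x)\Pi_{\mathbf o,x}\le\frac n{L_k}A_{\mathbf o}A_{\mathbf o}^\dagger\le\frac n{L_k}I.\tag{11}$$

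At stage $k$, measure $\Pi_{\mathbf o,X_k(1)},\Pi_{\mathbf o,X_k(2)},\dots$ in order and stop at the first positive outcome. Let $o_k$ be its index, or zero if there is none. With $F_{\mathbf o,l}=I-\Pi_{\mathbf o,X_k(l)}$, the new Kraus operators are

$$A_{\mathbf o,l}=\Pi_{\mathbf o,X_k(l)}F_{\mathbf o,l-1}\cdots F_{\mathbf o,1}A_{\mathbf o},\qquad A_{\mathbf o,0}=F_{\mathbf o,M_k}\cdots F_{\mathbf o,1}A_{\mathbf o}.$$

*Step 2 (Effect of the wrong codewords).* Fix $\mathbf m$. Let $\mathbf X$ be its tuple of codewords and put $\xi=\xi_{\mathbf X}$. Given the codebooks, let $w_k$ be the probability that $o_k\notin\{0,m_k\}$.

For $l\ne m_k$, the word $X_k(l)$ is independent of $\xi$ and of all operators applied before its turn. By (11), $o_k=l$ has expected probability at most $n/L_k$. Hence

$$\mathbf Ew_k\le\delta.\tag{12}$$

Put $C_{\mathbf o}=F_{\mathbf o,m_k-1}\cdots F_{\mathbf o,1}$ and $\Delta_k=\sum_{\mathbf o}\|(C_{\mathbf o}-I)A_{\mathbf o}\xi\|^2$. The average of $C_{\mathbf o}$ over $X_k(1),\dots,X_k(m_k-1)$ is

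$$(I-\bar\Pi_{\mathbf o})^{m_k-1}\ge(1-\delta)I.$$

For a contraction $C$, we have $\|(C-I)y\|^2\le2\operatorname{Re}\langle y,(I-C)y\rangle$. It follows that

$$\mathbf E\Delta_k\le2\delta.\tag{13}$$

*Step 3 (Effect of the other senders).* If no earlier estimate is wrong, $\mathbf o$ lies in $\mathcal O_k=\prod_{j<k}\{0,m_j\}$. This set has fewer than $2^K$ elements. Write $F_{\mathbf o}=F_{\mathbf o,m_k}$ and define

$$G=\sum_{\mathbf o\in\mathcal O_k}A_{\mathbf o}^\dagger F_{\mathbf o}A_{\mathbf o},\qquad v=G\xi,\qquad p=\langle v,\xi\rangle=\sum_{\mathbf o\in\mathcal O_k}\|F_{\mathbf o}A_{\mathbf o}\xi\|^2.$$

Since $0\le G\le I$, we have $\|v\|^2\le p$. Put $T=T_{k,X_k(m_k)}$. By definition, $F_{\mathbf o}A_{\mathbf o}TA_{\mathbf o}^\dagger F_{\mathbf o}\le F_{\mathbf o}/n$. Therefore

$$\|T^{1/2}v\|\le\frac1{\sqrt n}\sum_{\mathbf o\in\mathcal O_k}\|F_{\mathbf o}A_{\mathbf o}\xi\|\le\sqrt{2^Kp/n}.$$

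Consequently,

$$p=\langle v,(I-T)\xi\rangle+\langle v,T\xi\rangle\le\sqrt p\Big(\sqrt{g_k(\mathbf X)}+\sqrt{2^K/n}\Big).$$

Let $z$ be the probability that $\mathbf o\in\mathcal O_k$ and $o_k=0$. It is at most $\sum_{\mathbf o\in\mathcal O_k}\|F_{\mathbf o}C_{\mathbf o}A_{\mathbf o}\xi\|^2$. The triangle inequality gives $\sqrt z\le\sqrt p+\sqrt{\Delta_k}$. Since $z$ and $g_k$ lie in $[0,1]$, we obtain

$$\Pr\{o_k=0\mid\mathbf m,\text{codebooks}\}\le g_k(\mathbf X)+2\sqrt{2^K/n}+2\sqrt{\Delta_k}+\sum_{j<k}w_j.\tag{14}$$

*Step 4 (Choice of the codebooks).* By (12), (13) and Markov's inequality, the averages over $\mathbf m$ of $w_k$ and $\sqrt{\Delta_k}$ tend to zero in probability.

For any fixed function of $\mathbf X$ with values in $[0,1]$, the average over $\mathbf m$ has variance at most $\sum_k1/M_k$. Indeed, two terms are independent when their message tuples differ in every coordinate. Apply this to each $g_k$ and to the erasure probability $1-\operatorname{Tr}DW^n_{\mathbf X}$. With (14), Chebyshev's inequality shows that one choice of codebooks satisfies all the assertions. ∎

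### D. Proof of Lemma 3

Suppose that the success probability is at least $2\delta>0$ along a subsequence. We may take the encoders deterministic. Let $\Lambda_{\mathbf m}$ be the decoding operators, and let $\mathcal A$ be the set of tuples decoded correctly with probability at least $\delta$. Then $|\mathcal A|\ge\delta\prod_kM_k$. Draw $\mathbf m$ uniformly from $\mathcal A$, and let $\mathbf X_t$ be the tuple of input letters at time $t$.

*Step 1 (Wringing).* For a $K$-tuple $\mathbf V$, put $\mathrm{TC}(\mathbf V|U)=\sum_kH(V_k|U)-H(\mathbf V|U)\ge0$. Data processing gives $\mathrm{TC}(\mathbf X^n)\le\mathrm{TC}(\mathbf m)\le\log(1/\delta)$. The chain rule gives

$$\mathrm{TC}(\mathbf X^n|U)\ge\mathrm{TC}(\mathbf X_t|U)+\mathrm{TC}(\mathbf X^n|U,\mathbf X_t).$$

Start with constant $U$, and append $\mathbf X_t$ to it whenever $\mathrm{TC}(\mathbf X_t|U)>n^{-1/2}$. This stops after $O(\sqrt n)$ steps. We obtain a function $U$ of $\mathbf m$ with $2^{O(\sqrt n)}$ values such that $\mathrm{TC}(\mathbf X_t|U)\le n^{-1/2}$ for all $t$.

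*Step 2 (Rate bounds).* Fix $S\subseteq[K]$ and $0<\eta<1$. With $\omega$ the maximally mixed output state, put

$$\sigma_t=(1-\eta)\mathbf E[W_{\mathbf X_t}\mid U,X_{S^c,t}]+\eta\omega,\qquad\sigma_{\mathbf m}=\bigotimes_t\sigma_t.$$

The state $\sigma_{\mathbf m}$ depends only on $U$ and $\mathbf m_{S^c}$. Hence

$$\sum_{\mathbf m\in\mathcal A}\operatorname{Tr}\Lambda_{\mathbf m}\sigma_{\mathbf m}\le2^{O(\sqrt n)}\prod_{k\notin S}M_k.\tag{15}$$

Let $\mathsf D$ be the relative entropy and $\mathsf D_\alpha$ the Petz Rényi divergence. By Dini's theorem, some $\alpha\in(1,2]$ satisfies $\mathsf D_\alpha(W_{\mathbf x}\|\sigma)\le\mathsf D(W_{\mathbf x}\|\sigma)+\eta$ for all letters $\mathbf x$ and all states $\sigma\ge\eta\omega$. Additivity and data processing for $\mathsf D_\alpha$ give, for $\mathbf m\in\mathcal A$,

$$\log\operatorname{Tr}\Lambda_{\mathbf m}\sigma_{\mathbf m}\ge-\sum_t\mathsf D(W_{\mathbf X_t}\|\sigma_t)-n\eta-\frac\alpha{\alpha-1}\log\frac1\delta.$$

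Operator monotonicity of the logarithm gives

$$\mathbf E\,\mathsf D(W_{\mathbf X_t}\|\sigma_t)\le I(X_{S,t};Z_t|X_{S^c,t}U)-\log(1-\eta).$$

Combining these bounds with (15) and Jensen's inequality yields

$$\frac1n\sum_{k\in S}\log M_k\le\frac1n\sum_tI(X_{S,t};Z_t|X_{S^c,t}U)+\eta-\log(1-\eta)+o(1).$$

*Step 3 (Limit).* Choose $t$ uniformly. Along a further subsequence, the law of the random distribution $P_{\mathbf X_t|U}$ converges weakly. By Step 1, its limit is supported on product distributions. It depends on neither $S$ nor $\eta$.

Pass to the limit in the last inequality and let $\eta\to0$. By Carathéodory's theorem, a finite mixture of product distributions gives the same values for all $S$. Hence $\mathbf R\in\mathcal C(W)$, a contradiction. ∎

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[2] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

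[3] Y. Steinberg, "New converses in the theory of identification via channels," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[4] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] Y. Oohama, "Outer bound of the capacity region for identification via multiple access channels," arXiv:1301.7046.

[6] S. Watanabe, "Minimax converse for identification via channels," arXiv:2011.14741.

[7] P. Löber, *Quantum Channels and Simultaneous ID Coding*, Ph.D. thesis, Universität Bielefeld, 1999.

[8] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[9] H. Boche and S. Diadamo, "The simultaneous identification capacity of the classical-quantum multiple access channel," arXiv:1812.03305.

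[10] T. Ogawa, "On general formulas for c-q channel resolvability, private capacity, and q-q capacity," arXiv:2612.47463.

[11] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[12] T. Kubo and H. Nagaoka, "Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels," arXiv:2611.07462.

[13] A. Winter, "The capacity of the quantum multiple-access channel," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[14] A. Winter, "Quantum and classical message identification via quantum channels," arXiv:quant-ph/0401060.

[15] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[17] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

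[18] H.-C. Cheng, "Simple and tighter derivation of achievability for classical communication over quantum channels," *PRX Quantum*, vol. 4, 2023.

[19] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis, ETH Zürich, 2005.

[20] V. Giovannetti, S. Lloyd and L. Maccone, "Achieving the Holevo bound via sequential measurements," *Phys. Rev. A*, vol. 85, 2012.

[21] A. Chiesa, F. Ma, N. Spooner and M. Zhandry, "Post-quantum succinct arguments: Breaking the quantum rewinding barrier," *Proc. FOCS*, 2021.

[22] G. Dueck, "The strong converse of the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[23] R. Ahlswede and N. Cai, "A strong converse theorem for quantum multiple access channels," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, Springer, 2006.

[24] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Inform. Theory*, 1971.

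[25] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[26] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: A discovery of new capacity formulas," *IEEE Trans. Inform. Theory*, vol. 35, 1989.
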